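# Which Networks Can Heal Themselves? An Exact Criterion for Randomly Coupled Self-Healing Interdependent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-healing model of Behfarnia and Eslami, failures spread through a physical network, and a cyber node repairs a physical node when it is the only failed one under its supervision. This paper determines which physical networks can be protected by a *blind* cyber layer, meaning one attached to the physical nodes at random. The physical network is an arbitrary graph, failures spread for $\tau$ time slots between repairs, and no messages are lost.

For every $d\ge3$, we give a necessary and sufficient condition under which blind layers with $d$ links per physical node, and any prescribed positive ratio of cyber to physical nodes, heal every attack on a sufficiently small constant fraction of the nodes, whatever the contagion probability. The condition concerns the balls of radius $\tau$. For $\tau\ge2$, it holds if their sizes have a bounded moment of some order above $1/d$, and it forces bounded moments of all orders below $1/d$. When it holds, a regular random layer heals an $n$-node network in $O(\log^3 n)$ iterations.

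For Chung–Lu scale-free networks with exponent $2<\gamma<3$ and $\tau\ge2$, we find a transition at $\gamma_c=2+d^{-1/(\tau-1)}$. Above $\gamma_c$, all small attacks are healed. Below it, at contagion probability one, a layer with $d$ links per node and few cyber nodes never heals even a weak random disturbance, although it may know the hubs. For every positive contagion probability, failures persist exponentially long if $\gamma<2+(d+1)^{-1/(\tau-1)}$.

## I. Introduction

A control network laid over a physical infrastructure can repair it, but failures keep spreading while the controllers respond. Behfarnia and Eslami [1] observed that this competition resembles erasure decoding of low-density parity-check (LDPC) codes. For locally tree-like networks and random disturbances, they derived a density evolution recursion and a sufficient condition for its convergence. That condition involves the physical network only through its mean degree. They also studied delays and scale-free topologies numerically.

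Their work leads to two basic design questions:

- Which physical networks can be made self-healing by a sparse, randomly attached cyber layer?
- How much redundancy is needed to compensate for a given delay?

We answer both without assuming that the physical network is tree-like or has bounded degrees. Messages are assumed to be delivered, as in Theorems 4 and 5 of [1]. The contributions are as follows.

- We give an exact condition for blind layers with $d\ge3$ links per node, and arbitrarily few cyber nodes per physical node, to heal all small attacks under worst-case contagion (Theorem 1).
- Under this condition a regular random layer suffices, even against an attacker who knows both networks (Theorem 2). The converse covers every blind design whose mean number of links per node is bounded by a constant below $d+1$ (Theorem 3).
- For $\tau\ge2$, the critical moment of the ball sizes has order $1/d$ (Theorem 4). Thus the mean size of a ball may be unbounded.
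- For Chung–Lu networks with $2<\gamma<3$ and $\tau\ge2$, the critical number of links per node at contagion probability one is $(\gamma-2)^{-(\tau-1)}$, subject to $d\ge3$. For other positive contagion probabilities we locate it within one link (Theorem 5).

Section II reviews earlier work, and Section III gives a motivating example. Section IV defines the model. Section V states the results, Section VI evaluates them numerically, and Section VII concludes. Proofs are in the Appendix.

## II. Related Work

Cascades in interdependent networks were modeled by Buldyrev et al. [2]. Targeted attacks were considered in [3], and healing by new links in [4]. Yağan et al. [5] showed that regular allocation of interlinks is optimal against random attacks when the topology is unknown. These works study the surviving giant component. The closest work to ours is [1], whose repair rule we adopt.

Without physical edges, repair is essentially parallel peeling [6]. Its obstructions are stopping sets [7], and random regular LDPC codes of variable degree at least three have linear stopping distance [8]. Theorem 2 extends this fact to erasures that spread over a second graph.

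For the contact process, where nodes recover independently, the epidemic threshold vanishes on power-law random graphs [9]. Bhamidi et al. [10] showed that on Galton–Watson trees, and on configuration models of finite variance, it is positive exactly when the degrees have an exponential tail. Waning immunity does not restore it on power-law networks [11]. Curing in proportion to degree does [12], and so can slowing transmission at hubs [13]. The latter work also obtains a fractional-moment condition, for offspring numbers on Galton–Watson trees.

The present results differ in three ways: i) the criterion is exact for arbitrary graph sequences, ii) it covers adversarial attacks, and iii) the protecting layer uses no information about the physical network.

Our proofs adapt three known ideas: witness trees, as in [14]; one-node-at-a-time exposure, as in [15]; and the hierarchy of hubs in power-law graphs [16].

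## III. Healing as Erasure Decoding: A First Example

View physical nodes as code symbols, failures as erasures, and cyber nodes as parity checks on $a\ge2$ symbols each. In [1], every physical node has one supervisor. Two failed nodes with the same supervisor are then never repaired, and a random disturbance of any fixed density contains such a pair with high probability. Convergence of the recursion in [1] therefore does not imply healing of a fixed network. We give each node $d\ge3$ supervisors, as is usual for LDPC codes.

The following heuristic explains the exponent $1/d$. Let a small fraction $y$ of the nodes lie in disjoint stars with $L$ leaves each, and let $\tau=2$. If the stars have failed, a given leaf finds all its supervisors occupied by other failures with probability of order $(ay)^d$. When $L(ay)^d$ is large, almost every star retains a failed leaf. That leaf can bring down its star again before the next repair.

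The mean degree here is below two, and the relevant quantity is $Ly^d$. The main task is to show that this quantity also governs graphs whose balls overlap arbitrarily, for all attacks at once.

## IV. Problem Formulation and Modeling

### A. Network Model

We consider a sequence of undirected graphs $G=(V,E)$ with $|V|=n\to\infty$, and a fixed delay $\tau\ge1$. Let $\Gamma(v)$ be the set of nodes within distance $\tau$ of $v$, including $v$. Put

$$\Gamma(S)=\bigcup_{v\in S}\Gamma(v),\qquad b(v)=|\Gamma(v)|,\qquad F(L)=\frac1n\,|\{v:b(v)\ge L\}|.$$

A *cyber layer* consists of a graph of cyber nodes, together with *links* from each cyber node to the physical nodes it supervises.

A layer is *blind* if it is built in any way on $n$ abstract *ports*, and the physical nodes are then assigned to the ports by an independent uniform bijection. This formalizes design under unknown topology.

The *regular layer* with parameters $(d,a,\Delta)$ follows Gallager's construction [17]. There are $d$ groups of $n$ *positions*. Each group is divided into blocks of size $a$, except that one block may have size between $a$ and $2a-1$. Each block is a cyber node. In each group, the physical nodes are assigned to the positions by an independent uniform bijection. The graph on the cyber nodes is fixed beforehand and has maximum degree at most $\Delta$. This layer is blind, and $d=1$ gives the coupling of [1].

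### B. Initial Disturbance, Contagion, and Healing

Let $S_t$ be the failed set at the start of iteration $t$.

- **Initial disturbance.** An *attack* is any set $S_0$. A *random disturbance* contains each node independently with probability $\epsilon$.
- **Physical contagion.** In each of $\tau$ time slots, each failed node fails each neighbor independently with probability $p$. The resulting failed set $Y_t$ satisfies $S_t\subseteq Y_t\subseteq\Gamma(S_t)$.
- **Cyber outages.** A cyber node is out of service for this iteration if all its physical nodes lie in $Y_t$. It is also out of service if it has cyber neighbors and all of them are out for that reason.
- **Healing.** Each cyber node in service that supervises exactly one node of $Y_t$ repairs it. The unrepaired nodes form $S_{t+1}$.

The network *heals* if $S_t=\emptyset$ for some $t$. A sequence of layers is *resilient* if there is $\delta>0$ such that, with probability $1-o(1)$ over the layer, every attack of size at most $\delta n$ heals for every outcome of the contagion. Since $S_{t+1}$ is an increasing function of $Y_t$, the worst case is $p=1$.

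## V. Analysis of Self-Healing Networks

### A. Necessary and Sufficient Condition for Healing

Consider the following conditions on the physical networks.

- **(C1)** For every $\theta>0$ there is $L_0$ such that, for all large $n$, we have $F(L)\le\theta L^{-1/d}$ for all $L\ge L_0$.
- **(C2)** $\sum_{v}(b(v)/n)^d\to0$.
- **(C3)** For every $y>0$ there is $x>0$ such that, for all large $n$, $|S|\le xn$ implies $|\Gamma(S)|\le yn$.

Condition (C1) excludes the mechanism of Section III. Condition (C2) prevents a single node from occupying all its own supervisors. Condition (C3) prevents a tiny attack from overwhelming the layer before the first repair.

**Theorem 1.** *For every integer $d\ge3$ and every sequence of physical networks, the following are equivalent.*

1. *The regular $(d,a,\Delta)$ layer is resilient for all $a\ge2$ and $\Delta\ge0$.*
2. *There is $\kappa\in(0,1]$ such that, for every $\beta>0$, some sequence of blind layers with at most $(d+1-\kappa)n$ links and at most $\beta n$ cyber nodes is resilient.*
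3. *Conditions (C1)–(C3) hold.*

Thus irregular degrees, spatial coupling, and other blind refinements cannot enlarge the class of networks that can be protected. Theorem 1 follows from the next two results.

### B. Healing by a Regular Layer

**Theorem 2.** *Given $d\ge3$, $a\ge2$ and $\Delta\ge0$, there are $\theta,C>0$ with the following property. Suppose that (C3) holds and that, for some $L_0$ and all large $n$,*

$$F(L)\le\theta L^{-1/d}\qquad\text{for all }L\ge L_0. \tag{1}$$

*Then there is $\delta>0$ such that, with probability at least*

$$1-C\sum_v\big(b(v)/n\big)^d-o(1),$$

*the regular layer heals every attack of size at most $\delta n$ within $O(\log^3n)$ iterations, for every outcome of the contagion. The number $\delta$ depends on the physical networks only through $L_0$ and the function $y\mapsto x$ in (C3).*

### C. Limits of Blind Layers

**Theorem 3.** *Let $d\ge3$, $\kappa\in(0,1]$ and $p=1$. Consider blind layers with at most $(d+1-\kappa)n$ links.*

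*(a) If one of (C1)–(C3) fails, there is $\beta>0$ such that no sequence of such layers with at most $\beta n$ cyber nodes is resilient.*

*(b) If $\sup_L LF(L)^d\to\infty$ and there are at most $\kappa n/(2d+2)$ cyber nodes, then for every fixed $\epsilon>0$, with probability $1-o(1)$, a random disturbance never heals.*

### D. A Moment Criterion

**Theorem 4.** *Let $d\ge3$ and $\tau\ge2$. If*

$$\frac1n\sum_v b(v)^s\le M\qquad\text{for some fixed }s>1/d\text{ and }M, \tag{2}$$

*then (C1)–(C3) hold, and $\delta$ in Theorem 2 depends only on $s,M,\tau,d,a,\Delta$. Conversely, (C1) implies that the average in (2) is bounded for every $0<s<1/d$.*

### E. Time Delays in Scale-Free Networks

Let $2<\gamma<3$. The Chung–Lu network [16] has weights $\xi_i=(n/i)^{1/(\gamma-1)}$ for $1\le i\le n$. Distinct nodes $i,j$ are joined independently with probability $\min\{1,\xi_i\xi_j/\sum_u\xi_u\}$. The probabilities below include the choice of this network.

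**Theorem 5.** *Let $d\ge3$, $\tau\ge2$ and $d_c=(\gamma-2)^{-(\tau-1)}$.*

*(a) If $d>d_c$, the regular layer is resilient for all $a\ge2$ and $\Delta\ge0$, with healing time $O(\log^3n)$.*

*For (b) and (c), fix $\kappa\in(0,1]$ and $\epsilon>0$. Take any layer with at most $(d+1-\kappa)n$ links and at most $\kappa n/(2d+2)$ cyber nodes. It may depend on all the weights, but not on the edges.*

*(b) If $d<d_c$ and $p=1$, then with probability $1-o(1)$ a random disturbance never heals.*

*(c) If $d<d_c-1$ and $p>0$ is fixed, there is $c>0$ such that, with probability $1-o(1)$, a random disturbance does not heal within $e^{cn}$ iterations.*

Parts (b) and (c) allow the designer to concentrate supervisors on the hubs. This does not help, because failures wait at ordinary nodes and cross the hubs between repairs.

The delay is essential. If $\tau=1$ and the degrees are uniformly integrable, then (C3) holds, $F(L)=O(1/L)$, and $\sum_v(b(v)/n)^3=O(\max_v b(v)^2/n^2)=o(1)$. Three supervisors then suffice by Theorem 1.

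## VI. Numerical Illustration

The table lists the least $d\ge3$ exceeding $d_c$. The entries are computed from Theorem 5 and are not simulations.

| | $\tau=2$ | $\tau=4$ | $\tau=6$ | $\tau=8$ |
|---|---|---|---|---|
| $\gamma=2.8$ | 3 | 3 | 4 | 5 |
| $\gamma=2.6$ | 3 | 5 | 13 | 36 |
| $\gamma=2.3$ | 4 | 38 | 412 | 4573 |

All these networks have bounded mean degree, yet the required redundancy grows exponentially with the delay. With bounded maximum degree, $d=3$ suffices for every fixed delay.

## VII. Conclusion

We characterized the physical networks that sparse blind layers can protect against all small attacks. The deciding quantities are the balls that failures can cover during one delay, and regular random supervision is sufficient whenever a blind design with the same link budget is.

The general converse is for $p=1$ and does not cover layers tailored to individual edges. For scale-free networks, we have not settled the range $d_c-1\le d\le d_c$ at fixed $p<1$, or the boundary $d=d_c$ at $p=1$. The best value of $\delta$ and the effect of lost messages also remain open.

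## Appendix

### A. Proof of Theorem 1

Statement 3 implies statement 1 by Theorem 2. Statement 1 implies statement 2 with $\kappa=1$ and $a\ge\max\{2,d/\beta\}$. Statement 2 implies statement 3 by Theorem 3(a). ∎

### B. Proof of Theorem 2

Constants in Lemmas 1–3 depend only on $d,a,\Delta$.

Each physical node has $d$ *sockets*, one in each group, and each socket occupies a random position. Two positions *conflict* if their cyber nodes are equal or adjacent. Sockets conflict if their positions do. A position conflicts with at most $D=2a(\Delta+1)$ positions, itself included.

Let $B(Y)$ be the set of nodes $w\in V$ such that every socket of $w$ conflicts with a socket of a node in $Y\setminus\{w\}$. The map $B$ is increasing. Every cyber node supervises at least two nodes, so each reason for which a supervisor fails to repair $w$ produces such a conflict. Hence

$$S_{t+1}\subseteq B(\Gamma(S_t)). \tag{3}$$

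This is the only property of the dynamics that we use.

**Lemma 1.** *Fix $Y\subseteq V$ with $|Y|\le yn$, where $y\le1/2$. Among the sockets of $Y$, fix a family $\mathcal P$ of disjoint pairs and a set $Q$ of at most $dy^2n$ further sockets. The probability that every pair in $\mathcal P$ conflicts, and every socket in $Q$ conflicts with another socket of $Y$, is at most*

$$(2D/n)^{|\mathcal P|}(C_1y)^{|Q|},\qquad C_1=6dD^2.$$

*Proof.* Reveal the positions of the sockets of $Y$ one at a time, starting with the pairs and ending with $Q$. Each is conditionally uniform on at least $n/2$ positions. Each pair therefore contributes at most $2D/n$.

Call a socket of $Q$ *near* if its position is within two conflict steps of an earlier socket of $Q$. Call it *hit* if it is not near and conflicts with a socket of $Y$ outside $Q$. Otherwise call it *free*. The conditional probabilities of near and hit are at most $2dD^2y^2$ and $2dDy$, respectively.

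On the event in question, each free socket conflicts with a later socket of $Q$, which is near. Two free sockets cannot use the same one, since the later of the two would then be near. Thus $\#\text{hit}+2\,\#\text{near}\ge|Q|$. Summing over at most $3^{|Q|}$ classifications proves the bound. ∎

Put $\eta=1/\log_2(n+1)$. Let $T=O(\log^2n)$ be the least integer with $(1+\eta)^T>n$. For $H\subseteq V$, call a set $W$ *$(H,y)$-persistent* if there are sets $W=W_0\subseteq W_1\subseteq\dots\subseteq W_T$ with

$$W_j\subseteq B\big(H\cup\Gamma(W_{j+1})\big)\quad(j<T),\qquad |H\cup\Gamma(W_T)|\le yn.$$

Subsets of persistent sets are persistent. We will put the nodes with large balls in $H$, in effect treating them as permanent obstacles to repair. Define

$$\mu=\frac1n\sum_{v\notin H}b(v),\qquad \omega(w)=|\Gamma(w)\setminus H|.$$

Since $v\in\Gamma(w)$ exactly when $w\in\Gamma(v)$, we have $\sum_w\omega(w)=\mu n$.

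**Lemma 2.** *There are constants $c_0,C_2,C>0$ with the following property. Fix $H$ and $y>0$ with*

$$|H|\le yn,\qquad y\le c_0,\qquad \mu y^{d-1}\le c_0. \tag{4}$$

*There is an event $\mathcal E$ of probability at most $Cn^{-1/2}2^{-y^2n}$ such that, for every fixed nonempty $R\subseteq V$,*

$$\Pr\{R\text{ is }(H,y)\text{-persistent, and }\mathcal E\text{ does not occur}\}\le(C_2y^d)^{|R|}.$$

*Proof.* **Step 1: exploration.** Suppose $R$ is persistent, with sets $W_j$. Build a list of nodes whose generation $0$ is $R$ and whose generation $j$ lies in $W_j$. Examine the sockets of the listed nodes in order.

Let $\sigma$ be a socket of a node $w$ in generation $j<T$. If it conflicts with a socket of another node in $H\cup\Gamma(\text{current list})$, do nothing. Otherwise, persistence gives a socket $\sigma'$ conflicting with $\sigma$, whose node $u$ satisfies

$$u\notin H\cup\Gamma(\text{current list}),\qquad u\in\Gamma(w')\text{ for some }w'\in W_{j+1}. \tag{5}$$

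The node $w'$ is not yet listed. Append it to generation $j+1$, and call $(\sigma,\sigma',u)$ its *arrow*.

Stop after examining the first generation $j$ for which generation $j+1$ has at most $\eta$ times as many nodes as generations $0,\dots,j$ together. By the choice of $T$, this happens for some $j<T$. Let $A$ be the union of generations $0,\dots,j$, and let $X$ be generation $j+1$. With $k=|A|$ and $Y=H\cup\Gamma(A\cup X)$, we have

$$|X|\le\eta k,\qquad |Y|\le yn,\qquad A\subseteq B(Y). \tag{6}$$

Given $k$, there are at most $(n+1)^{\eta k}=2^k$ choices of $X$.

The pairs $\{\sigma,\sigma'\}$ of different arrows are disjoint. Indeed, each socket is examined at most once, and the nodes $u$ are distinct by (5). Also, $\sigma'$ can be examined only after its arrow is created. It then conflicts with $\sigma$, which belongs to another listed node, so it starts no arrow.

**Step 2: large witnesses.** Let $\mathcal E$ be the event that some $A,X$ satisfy (6) with $k>y^2n$. Necessarily $k\le yn$. Apply Lemma 1 with $\sqrt{k/n}$ in place of $y$, with no pairs, and with all $dk$ sockets of $A$ in $Q$. Since $d\ge3$,

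$$\Pr(\mathcal E)\le\sum_{y^2n<k\le yn}\binom nk2^k\Big(C_1\sqrt{k/n}\Big)^{dk}\le\sum_{y^2n<k\le yn}\Big(2eC_1^d\sqrt{k/n}\Big)^k.$$

For small $c_0$, the base is at most $1/4$. The $k$-th term is then $O(\sqrt{k/n}\,4^{-k})$, which gives the stated bound.

**Step 3: encoding small witnesses.** Suppose $k\le y^2n$. Declare the nodes of $R$ *placed*, and go through $A\setminus R$ in list order. If $w'$ is already placed, discard its arrow. Otherwise keep its arrow $(\sigma,\sigma',u)$, place $w'$, and also place $u$ if $u\in A$.

Just before this step, the node of $\sigma$ is already placed. The node $u$ is not, by (5), because all placed nodes lie in balls of nodes listed before $w'$. Make the sockets of the newly placed nodes, other than $\sigma'$, the children of $\sigma$.

Since the arrow pairs are disjoint, this defines a forest rooted at the $d|R|$ sockets of $R$. Its leaves are exactly the sockets of $A$ in no kept pair. Label each internal vertex by $(\sigma',w')$ and by its type:

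| Type | Labels, at most | Nodes placed | Children |
|---|---|---|---|
| $u\notin A$ | $d\mu n$ | 1 | $d$ |
| $u=w'$ | $dn$ | 1 | $d-1$ |
| $u\in A\setminus\{w'\}$ | $d\mu n$ | 2 | $2d-1$ |

The bound $d\mu n$ holds because $u\notin H$ and $w'\in\Gamma(u)$.

The labeled forest determines $A$, the family $\mathcal P$ of kept pairs, and the set $Q$ of leaves. Together with $X$, it determines $Y$. For each possible forest and $X$, Lemma 1 bounds the probability of the required conflicts by $(2D/n)^{|\mathcal P|}(C_1y)^{|Q|}$.

**Step 4: summation.** Give each leaf weight $C_1y$ and each internal vertex weight $2D/n$. Account for $X$ by a factor $2$ for every placed node. The total weight of labeled trees of height at most $h$, below any given socket, is at most $z_h$, where $z_0=C_1y$ and

$$z_{h+1}=C_1y+4dD\big(\mu z_h^d+z_h^{d-1}+2\mu z_h^{2d-1}\big).$$

Put $z=2C_1y$. By (4), if $c_0$ is small, then $z\le1$ and $4dD(3\mu z^{d-1}+z^{d-2})\le1/2$. Induction gives $z_h\le z$ for all $h$. The union bound is therefore at most $(2z^d)^{|R|}$, so we may take $C_2=2(2C_1)^d$. ∎

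Decrease $c_0$ so that $9C_2c_0\le1/(2e)$.

**Lemma 3.** *Under (4), the probability that some $(H,y)$-persistent set $W$ has $|\Gamma(W)\setminus H|\ge yn/4$ is at most*

$$Cy^d\sum_{w:\,\omega(w)>0}2^{-yn/(8\omega(w))}+Cn^{-1/2}2^{-y^2n}. \tag{7}$$

*Proof.* Rank all nodes by nonincreasing $\omega$, and put $N=\lceil8\mu/y\rceil$. Let $i_1<i_2<\cdots$ be the ranks of the nodes of such a set $W$.

If $i_j\ge jN$, the weight of the $j$-th node is at most the average weight of ranks $(j-1)N+1,\dots,jN$. All such nodes together have weight at most $\mu n/N\le yn/8$. But $W$ has weight at least $yn/4$. So there is a largest $r$ with $i_r<rN$, and the first $r$ nodes of $W$ have weight at least $yn/8$.

These $r$ nodes form a persistent set $R$ within the first $rN$ ranks. Its first node $w$ satisfies $r\omega(w)\ge yn/8$. Given $w$ and $r$, there are at most $\binom{rN}{r-1}\le e^rN^{r-1}$ choices of $R$.

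With $q=C_2y^d$, condition (4) gives $eNq\le1/2$. By Lemma 2, the probability is at most

$$\Pr(\mathcal E)+\sum_{w:\,\omega(w)>0}\ \sum_{r\ge yn/(8\omega(w))}eq\,2^{1-r},$$

which proves (7). ∎

**Choice of constants.** Choose $\theta$ with $2\cdot8^{d-1}\theta^d\le c_0/2$. Put $L_y=(8\theta/y)^d$ and $H_y=\{v:b(v)\ge L_y\}$. Choose $0<y_0\le c_0$ with $L_{y_0}\ge L_0$ and $L_0y_0^{d-1}\le c_0/2$.

For $y\le y_0$, assumption (1) gives $|H_y|\le yn/8$. For every $H\supseteq H_y$, it also gives

$$\mu\le\int_0^{L_y}F(L)\,dL\le L_0+2\theta L_y^{1-1/d}\le c_0y^{1-d}.$$

Thus (4) holds whenever $H\supseteq H_y$ and $|H|\le yn$.

**Every small attack is contained.** By (C3), choose $x>0$ such that $|S|\le2xn$ implies $|\Gamma(S)|\le y_0n/8$. By (1), choose a constant $K$ such that $V^*=\{v:b(v)\ge K\}$ has at most $xn$ nodes. For a fixed attack of size at most $\delta n$, where $\delta\le x$, let

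$$H=H_{y_0}\cup\Gamma(S_0\cup V^*).$$

Then $|H|\le y_0n/4$ and $\omega(w)\le K$ for all $w$. For large $n$, the bound (7) at $y=y_0$ is at most $e^{-c'n}$, with $c'>0$ independent of $\delta$. Choose $\delta$ so small that there are at most $e^{c'n/2}$ attacks. With probability $1-o(1)$, the event of Lemma 3 occurs for none of them.

Now take any such attack and any trajectory. List $\bigcup_{t\ge1}S_t$ in order of first appearance. By (3), every initial segment $W$ satisfies $W\subseteq B(H\cup\Gamma(W))$.

If some segment had $|\Gamma(W)\setminus H|\ge y_0n/4$, the shortest one would have $|H\cup\Gamma(W)|\le y_0n/2+K\le y_0n$. It would be persistent, with all $W_j=W$, which we have excluded. Writing $U_t=\bigcup_{j\ge t}S_j$, we conclude that

$$|\Gamma(U_0)|\le y_0n/2. \tag{8}$$

**Every contained attack heals.** Apply Lemma 3 with $H=H_y$ to every $y=y_02^{-j}\ge1/n$, where $j\ge0$. For any $u>0$, the sum of $y^d2^{-y/u}$ over these values is $O(u^d)$. Since $\omega(w)\le b(w)$, the total exceptional probability is at most

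$$C\sum_w(b(w)/n)^d+O(n^{-1/2}\log n).$$

Assume none of these exceptional events occurs. The sets $U_t$ decrease, and (3) gives $U_{t+1}\subseteq B(\Gamma(U_t))$. If $|\Gamma(U_t)|\le3yn/4$, the chain $W_j=U_{t+T-j}$ shows that $U_{t+T}$ is $(H_y,y)$-persistent. Therefore

$$|\Gamma(U_{t+T})|\le yn/4+|H_y|\le3yn/8.$$

Starting from (8), the bound halves every $T$ iterations. After $O(\log n)$ halvings it is below one. The network has then healed, in $O(\log^3n)$ iterations. ∎

### C. Proof of Theorem 3

Condition on the layer on the ports, so that only the bijection is random. All estimates below are uniform in that layer.

A *trap* is a nonempty set $W$ such that every supervisor of every $w\in W$ also supervises a node of $\Gamma(W)\setminus\{w\}$. At $p=1$, a trap contained in $S_t$ is contained in $S_{t+1}$, so it never heals.

An *$\ell$-flower* consists of a port with at most $d$ supervisors, called its *center*, and one *petal* for each of these supervisors. A petal is a set of $\ell$ other ports under that supervisor. Petals of the same flower may overlap. Put $\nu=\kappa/(d+1)$.

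**Lemma 4.** *A layer with at most $(d+1-\kappa)n$ links and at most $\nu n/(2\ell)$ cyber nodes contains at least $\nu n/(12d^2\ell^2)$ port-disjoint $\ell$-flowers.*

*Proof.* Call a port *low* if it has at most $d$ supervisors. There are at least $\nu n$ low ports. At most $\nu n/2$ of them have a supervisor with at most $\ell$ low ports. Use the others as centers.

At each cyber node with more than $\ell$ low ports, partition those ports into classes of sizes between $\ell+1$ and $2\ell+1$. Choose the petals of each center within its classes. A flower has at most $1+d\ell$ ports, and a port belongs to at most $1+2d\ell$ flowers. Greedy selection gives the claim. ∎

**Failure of (C3).** There are $y>0$ and, along a subsequence, sets $S_0$ of size $o(n)$ with $|\Gamma(S_0)|>yn$. Take $\beta=y$.

Repeatedly delete from $\Gamma(S_0)$ a node that is the only remaining one under some supervisor. Each cyber node is used at most once, so a nonempty set remains. Every supervisor meeting this set meets it at least twice. The set therefore lies in $S_1$ and is a trap.

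**Failure of (C2).** Pass to a subsequence on which $\sum_v(b(v)/n)^d$ is bounded below by a positive constant, and take $\beta=\nu/2$. Lemma 4 gives $\Omega(n)$ disjoint $1$-flowers with the same number $j\le d$ of non-center ports.

Call a flower *good* if its non-center ports receive nodes of $\Gamma(w)$, where $w$ is the node at its center. In that case $\{w\}$ is a trap. Writing $(\cdot)_j$ for the falling factorial, a flower is good with probability

$$\pi=\frac1n\sum_w\frac{(b(w)-1)_j}{(n-1)_j}\ge\frac1n\sum_{w:\,b(w)\ge2d}\Big(\frac{b(w)}{2n}\Big)^d=\Omega(1/n).$$

Two given flowers are both good with probability at most $\pi^2(n)_{j+1}^2/(n)_{2j+2}=(1+o(1))\pi^2$. By the second moment method, a one-node trap exists with probability bounded away from zero.

For (C1) and part (b), we use the following lemma.

**Lemma 5.** *Fix $\theta>0$, $\epsilon\in(0,1]$ and $\ell\ge1$. Suppose that $L=L_n\to\infty$, that $F(L)\ge\theta L^{-1/d}$, and that the layer satisfies the hypotheses of Lemma 4. Then a random disturbance contains a trap of size $o(n)$ with probability at least*

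$$1-2\exp\big(-c\,\epsilon\nu\theta^d\ell^{d-2}\big)-o(1),$$

*where $c>0$ depends only on $d$.*

*Proof.* Put $y=\theta L^{-1/d}$ and $h=\lfloor yn/4\rfloor$. Then $y\to0$, and $h\to\infty$ because $L\le n$.

Join distinct nodes at distance at most $\tau$, and take a maximum cut of this graph. Every node has at least half its neighbors across the cut. One side contains a set $H$ of $2h$ nodes with $b(v)\ge L$. Thus $|\Gamma(v)\setminus H|\ge(L-1)/2$ for every $v\in H$.

Generate the bijection as follows. Assign $V\setminus H$ uniformly, and put the remaining ports in a uniform order $z_1,\dots,z_{2h}$. Let $Q_j=\{z_{j+1},\dots,z_{2h}\}$. Let $W_j$ consist of the nodes of $S_0\setminus H$ all of whose supervisors have a port in $Q_j$. The sets $W_j$ decrease with $j$.

At step $j=0,1,\dots$, if an unassigned node of $H$ lies outside $\Gamma(W_j)$, assign the first such node to $z_{j+1}$. Otherwise stop, and assign the remaining nodes in their fixed order to $z_{j+1},\dots,z_{2h}$. The choice at step $j$ does not depend on the order within $Q_j$. Hence the resulting bijection is uniform and independent of $S_0$.

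Suppose the procedure stops at some $j<h$. All nodes assigned to $Q_j$ then lie in $\Gamma(W_j)$. For each of them, select one node of $W_j$ whose ball contains it. The selected nodes form a trap in $S_0$ of size at most $2h=o(n)$.

If the procedure does not stop before step $h$, then at least $h$ nodes of $H$ lie outside $\Gamma(W_h)$. By Markov's inequality, this has probability at most

$$2\max_{v\in H}\Pr\{v\notin\Gamma(W_h)\}. \tag{9}$$

Fix $v\in H$. With probability $1-o(1)$, the set $S_0\cap(\Gamma(v)\setminus H)$ has at least $h'=\lceil\epsilon L/4\rceil$ nodes. Condition on such an $S_0$, and let $P$ be the ports of the first $h'$ of them. Then $(P,Q_h)$ is a uniform pair of disjoint port sets of sizes $h'$ and $h$. We have $v\in\Gamma(W_h)$ if some flower has its center in $P$ and each of its petals meets $Q_h$.

Independently color each port red with probability $\epsilon L/(8n)$, blue with probability $y/8$, and otherwise leave it uncolored. With probability $1-o(1)$ there are at most $h'$ red and $h$ blue ports. On this event, uniform completion of the two color classes produces a pair with the law of $(P,Q_h)$.

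Increasing events of independent bits are positively correlated (Harris's inequality). So for large $n$, a flower has a red center and a blue port in every petal with probability at least

$$\frac{\epsilon L}{8n}\Big(\frac{\ell y}{16}\Big)^d.$$

Disjoint flowers are independent, and $Ly^d=\theta^d$. Lemma 4 and (9) complete the proof. ∎

If (C1) fails, the hypotheses on $F$ in Lemma 5 hold along a subsequence for some $\theta>0$. Take $\epsilon=1$, take $\ell$ large, and set $\beta=\nu/(2\ell)$. Since $d\ge3$, a trap of size $o(n)$ exists with probability at least $1/2$. This completes (a).

Under the hypotheses of (b), Lemma 5 applies with $\ell=1$ and every fixed $\theta$. Letting $\theta\to\infty$ proves (b). ∎

### D. Proof of Theorem 4

By Markov's inequality, $F(L)\le ML^{-s}$. This gives (C1).

Since $\tau\ge2$, every node in a closed neighborhood of size at least $K$ has $b(v)\ge K$. The closed neighborhood of a set of at most $xn$ nodes therefore has density at most $Kx+F(K)$. For $K=x^{-1/2}$, this is at most $x^{1/2}+Mx^{s/2}$. Iterating $\tau$ times gives (C3), with dependence only on $s,M,\tau$. In particular, $\max_v b(v)=o(n)$.

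For (C2), choose $v_1,\dots,v_d$ independently and uniformly, and let $X=|\Gamma(v_1)\cap\dots\cap\Gamma(v_d)|$. Then $\mathbb EX=\sum_w(b(w)/n)^d$. We have

$$\Pr\{X\ge l\}\le F(l)^d\le M^dl^{-sd},$$

which is summable in $l$. Also, $\Pr\{X\ge1\}\le F(L)+L\max_vb(v)/n$ for every $L$, so this probability tends to zero. Dominated convergence gives $\mathbb EX\to0$.

The converse follows from $\frac1n\sum_vb(v)^s=\int_0^\infty sL^{s-1}F(L)\,dL$. ∎

### E. Proof of Theorem 5

Put $\alpha=\gamma-2$. For $K\ge1$, exactly $\lfloor nK^{-1-\alpha}\rfloor$ nodes have weight at least $K$. Hence, for $0<s<\alpha$,

$$n\le\sum_u\xi_u\le Cn,\qquad\sum_{\xi_u\le K}\xi_u^2\le CnK^{1-\alpha},\qquad\sum_{\xi_u>K}\xi_u^{1+s}\le CnK^{s-\alpha}, \tag{10}$$

where $C$ depends on $\alpha$ and $s$.

**Part (a).** Explore the graph from $v$ in breadth-first order. Let $Z_j$ be the total weight at distance $j$, and let $\mathcal F_j$ be the exploration up to that distance. Given $\mathcal F_j$, a new node $u$ lies at distance $j+1$ with probability at most $\xi_uZ_j/n$.

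If $Z_j>0$, split $Z_{j+1}$ at weight $K=Z_j^{1/\alpha}$. Apply Jensen's inequality to the smaller weights and subadditivity of $x^s$ to the larger ones. By (10), for $0<s<\alpha$,

$$\mathbb E[Z_{j+1}^s\mid\mathcal F_j]\le(CZ_jK^{1-\alpha})^s+CZ_jK^{s-\alpha}\le C'Z_j^{s/\alpha}.$$

For $s<\alpha^{\tau-1}$ and $j\le\tau-1$, iteration gives $\mathbb EZ_j^s\le C\xi_v^{s/\alpha^j}\le C\xi_v$. The number of nodes at distance $j+1$ has conditional mean at most $CZ_j$. Jensen's inequality and subadditivity now give $\mathbb E\,b(v)^s\le C\xi_v$, and so

$$\mathbb E\Big[\frac1n\sum_vb(v)^s\Big]\le C_s\qquad(0<s<\alpha^{\tau-1}). \tag{11}$$

Since $d>d_c$, we can choose $1/d<s<s'<\alpha^{\tau-1}$. We use one standard fact [18, Ch. 3]: Chung–Lu graphs whose empirical weights converge in distribution and in mean, with finite limiting mean, converge locally in probability to a branching process. Thus, for each fixed $L$, the average of $\min\{b(v),L\}^s$ converges in probability to a constant. By (11), that constant is at most $C_s$.

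The rest of the average of $b(v)^s$ has expectation at most $C_{s'}L^{s-s'}$. Applying Markov's inequality and letting $L\to\infty$ shows that (2) holds with $M=C_s+2$, with probability $1-o(1)$. Theorems 2 and 4, applied to the worst graph satisfying (2) for each $n$, prove (a).

**Construction for (b) and (c).** Let $K$ be a large constant. Below, $c$ denotes positive constants independent of $K$ and $n$, and $n$ is large given $K$. For $1\le j<\tau$, put

$$K_j=K^{\alpha^{j-1}},\qquad V_j=\{v:K_j\le\xi_v<2K_j\}.$$

These sets are disjoint, and $|V_j|=\Theta(nK_j^{-1-\alpha})$. Write $N=|V_1|$ and $y=K^{-\alpha^{\tau-1}}$.

Apply Lemma 4 with $\ell=1$, regarding the nodes as ports. Discard the flowers that meet any $V_j$. For large $K$, at least $cn$ flowers remain. Let $V_\tau$ be the set of their nodes, and set $K_\tau=1$.

We can couple $G$ to contain the following independent random bipartite graphs:

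- $E_j$, for $1\le j<\tau$, between $V_j$ and $V_{j+1}$, with edge probability $cK_jK_{j+1}/n$;
- $E_0$, between $V_\tau$ and $V_1$, with edge probability $cK/n$.

When $\tau=2$, the graphs $E_0$ and $E_1$ use the same pairs. We choose $c$ so that their two probabilities sum to at most the true edge probability.

Fix $A\subseteq V_1$ with $|A|\ge N/2$, and regard it as failed after the first slot of an iteration. Follow only the transmissions from $V_j$ to $V_{j+1}$ along $E_j$ in slot $j+1$. Define a set $W(A)$ of flower centers and an exponent $g$:

- In case (b), take the centers in $S_0$ whose petals are all reached, and put $g=d$.
- In case (c), take the centers whose whole flower is reached, and put $g=d+1$.

Let $A'\subseteq V_1$ be the set reached from $W(A)$ along $E_0$ in the first slot of the next iteration. In both cases the hypothesis says that $Ky^g\to\infty$ as $K\to\infty$. We claim that, for large $K$,

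$$\Pr\{|A'|<N/2\}\le8^{-N}. \tag{12}$$

Suppose a constant fraction of $V_j$ has been reached. Each node of $V_{j+1}$ is then reached independently with probability at least $1-\exp(-cK_j^{-\alpha}K_{j+1})$.

For $j\le\tau-2$, this is a positive constant. By Chernoff's bound, a constant fraction of $V_{j+1}$ is reached, except with probability $e^{-c|V_{j+1}|}$. For $j=\tau-1$, the probability is at least $cy$. The flowers are disjoint, so $|W(A)|\ge cny^g$, except with probability $e^{-cny^g}$.

Given this, each node of $V_1$ is missed independently with probability at most $e^{-cKy^g}$. At least half are missed with probability at most $2^Ne^{-cKy^gN/2}$. Finally, the quantities $|V_{j+1}|/N$, $ny^g/N$ and $Ky^g$ all tend to infinity with $K$. This proves (12).

**Part (b).** Here $p=1$, so $A\mapsto A'$ is an increasing map determined by the graphs $E_j$ and by $S_0$. By (12) and a union bound, with probability at least $1-4^{-N}$ it preserves the property $|A|\ge N/2$ for all $A$.

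Iterating from $V_1$ gives a decreasing sequence, which ends at a nonempty fixed point $A=A'$. Every petal of a center in $W(A)$ is within distance $\tau-1$ of $A$, hence within distance $\tau$ of $W(A)$. Thus $W(A)\subseteq S_0$ is a trap.

**Part (c).** The centers in $W(A)$ survive the healing step, so $A'$ is indeed failed in the next iteration. Apply Markov's inequality to (12), followed by a union bound over $A$. With probability at least $1-2^{-N}$, the graphs $E_j$ are such that, for every $A$ with $|A|\ge N/2$, the probability over the transmissions that $|A'|<N/2$ is at most $2^{-N}$.

With probability $1-o(1)$, the disturbance contains $cn$ nodes of $V_\tau$. For large $K$, these fail at least half of $V_1$ in the first slot, again with probability $1-o(1)$. Each subsequent passage from $A$ to $A'$ uses fresh transmissions. A union bound shows that failures persist for $\lfloor2^{N/2}\rfloor$ iterations with probability $1-o(1)$. Since $N=\Theta(n)$, this proves (c). ∎
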